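\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,algorithm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\spec}{\mathrm{spec}}

\title{Sharp degree thresholds for the spectral clustering of block-acyclic graphs and nested block-cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Lierde, Chow and Delvenne cluster a block-acyclic graph or a nested block-cycle by applying k-means to the $k$ leading eigenvectors of its transition matrix. We determine when this method is consistent on stochastic blockmodels with these patterns. We take $n$ nodes, a fixed number $k$ of blocks, independent labels, edges between all consecutive blocks, degrees of order $d\gg\log n$ and an asymptotically optimal k-means step. The error then tends to zero if and only if $d/n^\kappa\to\infty$, where $\kappa$ is read off the Jordan chains of a $k\times k$ matrix. This exponent is zero when the matrix has simple eigenvalues, but it can be any fraction in $[0,1)$ with denominator at most $k-1$. The best guarantee valid for all models is therefore $d\gg n^{1-1/(k-1)}$. An explicit unperturbed model attains this bound, and for $d\ll n^{1/(k-1)}$ a fraction at least $1-3/k-o(1)$ of its nodes is misclassified. If the block sizes are prescribed and $k\ge4$, the method is inconsistent on this model even for dense graphs. Replacing eigenvectors by Schur vectors gives an error $O(1/d)$ in all these cases.\\

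\noindent\textbf{keywords:} Spectral clustering, directed graph, acyclic graph, stochastic blockmodel, Jordan chain, lower bound.
\end{abstract}

\section{Introduction}

Food webs, citation networks and networks of payments are directed and hierarchical. Their nodes fall into ranked blocks, and most edges go from a block to one of higher rank. A graph in which all edges do so is called block-acyclic. If the last block is also allowed to send edges to every block, the graph is called a nested block-cycle.

Van Lierde, Chow and Delvenne \cite{VCD} proposed to find the blocks by applying k-means to the $k$ leading complex eigenvectors of the transition matrix. For block-cycles, where each block points only to the next, they prove that these eigenvectors are constant on blocks and give first-order perturbation bounds. Their extension to nested block-cycles, and hence their Block-Acyclic Spectral (BAS) clustering algorithm, rests on two experimental observations \cite[Section 4]{VCD}. The first is that $k$ eigenvalues still stand out from the rest of the spectrum. The second is that the associated eigenvectors still cluster according to the blocks.

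In this paper we show how far these observations can be turned into theorems on stochastic blockmodels. We assume that $k$ is fixed, that consecutive blocks are connected, that degrees are of order $d\gg\log n$ and that the k-means problem is solved within a factor $1+o(1)$. The first observation is then always true. One might expect the same of the second, because logarithmic degrees suffice for undirected blockmodels of full rank \cite{LR}. In fact it can require a degree that is almost linear in $n$. With labels drawn independently, as in \cite{VCD}, we prove the following.
\begin{enumerate}
\item Every model has an explicit exponent $\kappa$ such that the algorithm is consistent if and only if $d/n^\kappa\to\infty$.
\item The exponents that occur are exactly the fractions $j/m$ with $0\le j<m\le k-1$. The largest is attained by a simple model, with or without uniform noise.
\item Between the degrees $n^{(r-1)/(k-1)}$ and $n^{r/(k-1)}$, the number of blocks that the algorithm separates in the worst case is exactly $r+1$.
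\end{enumerate}

The obstruction is a multiple eigenvalue of the mean transition matrix, at which several eigenvectors coalesce. Random fluctuations of the block sizes split this eigenvalue, and the algorithm succeeds only if they separate the eigenvectors by more than the noise at a single node. It thus relies on these fluctuations. With prescribed block sizes and $k\ge4$, it fails on our extremal model at every density.

These lower bounds are worst-case statements about the algorithm. Models with simple eigenvalues have $\kappa=0$, and an orthonormal basis of the same invariant subspace recovers the blocks in all the models considered.

Section \ref{sec:related} reviews related work. Section \ref{sec:model} defines the models and the algorithm. Section \ref{sec:threshold} gives the threshold, section \ref{sec:extremal} the extremal examples and section \ref{sec:schur} the guarantee for Schur vectors. All proofs are in the appendix.

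\section{Related work}\label{sec:related}

\subsection{Spectral clustering of directed graphs}

Most guarantees for directed graphs concern singular vectors \cite{STFP} or Hermitian matrices built from the graph \cite{CLSZ,VZ}. The vectors used are then orthogonal and cannot coalesce. Chen, Cheng and Fan \cite{CCF} study eigenvectors of a non-symmetric random matrix whose mean is symmetric. The closest work to ours is that of Coste and Stephan \cite{CS}, who describe the outlying adjacency eigenvectors of directed blockmodels down to bounded degrees. They assume that the mean matrix is diagonalizable with well-separated nonzero eigenvalues. The recent analysis of outliers in \cite{HP} also uses a diagonalizable mean. We make no such assumption, and we are not aware of an earlier consistency threshold for a non-diagonalizable blockmodel.

Schur vectors were proposed for clustering non-reversible Markov chains in \cite{CWS,FSW}. The remedy in section \ref{sec:schur} is their idea. What we add is a proof that it can lower the required degree by a polynomial factor.

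\subsection{Perturbation of multiple eigenvalues}

It is classical that a generic perturbation of size $\varepsilon$ splits a Jordan block of order $m$ at scale $\varepsilon^{1/m}$ \cite{MBO}. Benaych-Georges and Rochet \cite{BGR} found the corresponding rate $n^{-1/(2m)}$ for outliers of unitarily invariant random matrices. Our reduction to a $k\times k$ determinant follows the usual approach to outliers \cite{Tao}. For acyclic networks, a reduction of the Google matrix spectrum to a polynomial of low degree appears in \cite{FCS}. These works do not address clustering. We have to show that the structured randomness of a blockmodel always splits the eigenvalue, that nonnegative acyclic models realize the worst Jordan chains, and that k-means then fails.

\section{Blockmodels for nested block-cycles and block-acyclic graphs}\label{sec:model}

Throughout, $k\ge3$ is fixed and $n\to\infty$. The degree parameter $d=d(n)\le n$ satisfies $d/\log n\to\infty$, and $d/n$ has a limit $\alpha\in[0,1]$. Constants may depend on the model. We write ``whp'' for ``with probability tending to one'', and $O_P$, $o_P$ for bounds in probability.

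\begin{definition}[Blockmodel]
A model is a pair $(\rho,B)$, where $\rho\in\mathbb{R}^k$ is a positive probability vector and $B\in[0,1)^{k\times k}$. The labels $\tau(v)$ of the $n$ nodes are drawn independently from $\rho$. Given the labels, each ordered pair $(v,w)$, including $v=w$, is an edge independently with probability $(d/n)B_{\tau(v)\tau(w)}$.
\end{definition}

We write $V_s=\tau^{-1}(s)$, $n_s=|V_s|$ and $\hat\rho_s=n_s/n$. Let $W$ be the adjacency matrix. As in \cite{VCD}, the transition matrix $P$ is obtained by dividing each nonzero row of $W$ by its sum and replacing each zero row by $(1/n,\dots,1/n)$. Accordingly, let $\tilde B$ be $B$ with any zero row replaced by ones, and put
\begin{equation}
M(\pi)_{st}=\frac{\tilde B_{st}\pi_t}{\sum_a\tilde B_{sa}\pi_a},\qquad M=M(\rho).
\end{equation}
Thus $M$ is the transition matrix between blocks. Let $M_0$ be $M$ without its last row and column.

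\begin{definition}[Acyclic, nested and admissible models]
Suppose that $B_{s,s+1}>0$ for all $s<k$, and that either $B_{k1}>0$ or the last row of $B$ is zero. The model is
\begin{itemize}
\item acyclic if $B_{st}=0$ for all $t\le s$,
\item nested if $B_{st}=0$ for all $t\le s<k$ and $B_{k1}>0$,
\item admissible if $M$ is invertible and has no eigenvalue in common with $M_0$.
\end{itemize}
\end{definition}

In all three cases $M$ is irreducible. Acyclic and nested models are admissible, since $M_0$ is nilpotent and $\det M=\pm M_{k1}\prod_{s<k}M_{s,s+1}\ne0$. So are their perturbations $(\rho,B+\gamma Q)$, for a positive matrix $Q$ and small $\gamma>0$. Indeed, as $\gamma\to0$ the matrix $M$ tends to that of a nested model, and the conditions on $M$ are open.

Whp every node of a block $s<k$ has an out-neighbour in block $s+1$, as required for the BAS algorithm in \cite{VCD}. We recall that algorithm as algorithm \ref{alg}. When no out-degree is zero, it coincides with the Block-Cyclic Spectral algorithm of \cite{VCD}.

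\begin{algorithm}[h]
\caption{BAS clustering algorithm \cite{VCD}}\label{alg}
\textbf{Input:} the adjacency matrix $W$ and the number of blocks $k$;\\
\textit{Step 1:} Form $P$;\\
\textit{Step 2:} Let the columns of $\Gamma\in\mathbb{C}^{n\times k}$ be right eigenvectors of unit Euclidean norm for the $k$ eigenvalues of $P$ of largest modulus;\\
\textit{Step 3:} Partition the rows of $\Gamma$ by k-means;\\
\textbf{Output:} the clusters $\Omega_1,\dots,\Omega_k$.
\end{algorithm}

We will see that the eigenspaces in step 2 are one-dimensional whp. If an eigenvalue is repeated, its eigenvector is repeated. The cost of a partition is the sum of squared distances from the points to the means of their clusters. We assume that step 3 returns a partition whose cost is within a deterministic factor $1+o(1)$ of the minimum. Our upper bounds on the error need only a constant factor. The block membership error $\err$ is the fraction of misclassified nodes, minimized over all matchings of clusters with blocks.

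The first observation of \cite{VCD} follows from standard arguments.

\begin{theorem}[Outlying eigenvalues]\label{th:out}
In an admissible model, the $k$ eigenvalues of $P$ of largest modulus converge in probability to the eigenvalues of $M$, counted with multiplicity. Whp all other eigenvalues have modulus $O(d^{-1/2})$.
\end{theorem}

\section{Degree threshold of the clustering algorithm}\label{sec:threshold}

Let $m_\lambda$ be the algebraic multiplicity of an eigenvalue $\lambda$ of $M$. The next definition measures how far along a Jordan chain one must go to tell two blocks apart.

\begin{definition}[Separation exponent]
For blocks $s\ne t$, let $\kappa(s,t)$ be the smallest ratio $j/m_\lambda$, over $\lambda\in\spec(M)$ and integers $0\le j<m_\lambda$, such that
\[
x_s\ne x_t\quad\text{for some }x\in\ker(M-\lambda I)^{j+1}.
\]
The separation exponent of the model is $\kappa=\max_{s\ne t}\kappa(s,t)$.
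\end{definition}

Such a pair $(\lambda,j)$ exists because generalized eigenvectors span $\mathbb{C}^k$. In an admissible model the eigenvalue $1$ is simple, so $m_\lambda\le k-1$. Hence $\kappa(s,t)$ is either $0$ or lies between $1/(k-1)$ and $1-1/(k-1)$.

\begin{theorem}[Degree threshold]\label{th:main}
In an admissible model, the error of algorithm \ref{alg} tends to zero in probability if and only if $d/n^\kappa\to\infty$. Moreover,
\begin{enumerate}
\item if $d/n^\kappa\to\infty$, then $\err=O_P(n^\kappa/d)$,
\item if $d/n^\kappa\to0$, then there is a constant $\beta>0$ such that $\err\ge\beta$ whp.
\end{enumerate}
\end{theorem}

The threshold comes from comparing two scales. The rows of $\sqrt n\,\Gamma$ are scattered around one centre per block, at a distance of order $d^{-1/2}$. The proportions $\hat\rho$ differ from $\rho$ by about $n^{-1/2}$, which splits an eigenvalue of multiplicity $m$ by $n^{-1/(2m)}$. If two blocks agree on exactly the first $j$ vectors of its Jordan chain, the perturbed eigenvectors place their centres $n^{-j/(2m)}$ apart. This exceeds the scatter when $d\gg n^{j/m}$.

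A positive exponent requires a multiple eigenvalue, but the failure does not require an exact coincidence. Claim 2 remains true if the edges are drawn using any matrices $B_n$ with the zero pattern of $B$ and $\|B_n-B\|=o(d^{-1/(2\kappa)})$. This tolerance depends on the degree only, and is widest for sparse graphs.

\section{Extremal block-acyclic graphs}\label{sec:extremal}

In the acyclic benchmark of \cite{VCD}, each block points to all later blocks with the same probability. We take equally likely blocks and change the last column, so that all blocks but the last have the same expected out-degree. Let
\begin{equation}
M^\star_{st}=\begin{cases}
1/k&\text{if }s<t<k\text{ or }s=k,\\
(s+1)/k&\text{if }s<t=k,\\
0&\text{otherwise.}
\end{cases}
\end{equation}

\begin{definition}[Extremal models]
Let $\gamma\in[0,1)$ and let $J$ be the $k\times k$ matrix of ones. The model $\mathcal N_\gamma$ has uniform $\rho$ and $B=\frac12\big((1-\gamma)M^\star+\gamma J/k\big)$. The model $\mathcal A_\gamma$ is given by the same formula, with the last row of $M^\star$ replaced by zeros.
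\end{definition}

Thus $\mathcal A_0$ is acyclic, $\mathcal N_0$ is nested and $\gamma$ is the level of a uniform perturbation.

\begin{theorem}[Possible exponents]\label{th:exp}
\leavevmode
\begin{enumerate}
\item The models $\mathcal A_\gamma$ and $\mathcal N_\gamma$ are admissible, with
\[
\kappa(s,t)=\frac{k-1-t}{k-1}\quad(s<t<k),\qquad
\kappa(s,k)=\frac{k-1-s}{k-1}\quad(s<k).
\]
In particular $\kappa=1-1/(k-1)$.
\item The exponents of admissible models with $k$ blocks are exactly the fractions $j/m$ with $0\le j<m\le k-1$. Each is attained by an acyclic model.
\end{enumerate}
Hence algorithm \ref{alg} is consistent on all acyclic models with $k$ blocks if and only if $d/n^{1-1/(k-1)}\to\infty$. The same holds for nested models.
\end{theorem}

For $k=3$ the mechanism can be seen by hand. The matrix
\[
M^\star=\frac13\begin{pmatrix}0&1&2\\0&0&3\\1&1&1\end{pmatrix}
\]
has eigenvalues $1,-\frac13,-\frac13$, and its only eigenvectors are the multiples of $(1,1,1)^T$ and $(1,-3,1)^T$. Neither distinguishes the bottom of the hierarchy from the top, and the algorithm needs $d\gg\sqrt n$.

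We next describe what is recovered below the threshold. We say that blocks $s$ and $t$ are \emph{separated} if
\[
\max_i\ \min\big(|\Omega_i\cap V_s|,|\Omega_i\cap V_t|\big)=o_P(n).
\]

\begin{theorem}[Number of separated blocks]\label{th:stairs}
Let $r$ be an integer with $1\le r\le k-1$.
\begin{enumerate}
\item If $d/n^{(r-1)/(k-1)}\to\infty$, then in every admissible model some $r+1$ blocks are pairwise separated.
\item Suppose that $r\le k-2$ and $d/n^{r/(k-1)}\to0$. Let $S=\{1,\dots,k-1-r\}$ in $\mathcal A_\gamma$, and $S=\{1,\dots,k-1-r\}\cup\{k\}$ in $\mathcal N_\gamma$. Then
\begin{equation}\label{eq:same}
\max_i\big||\Omega_i\cap V_s|-|\Omega_i\cap V_t|\big|=o_P(n)\qquad\text{for all }s,t\in S.
\end{equation}
Consequently $\err\ge1-\frac{r+2}{k}-o_P(1)$ in $\mathcal A_\gamma$ and $\err\ge1-\frac{r+1}{k}-o_P(1)$ in $\mathcal N_\gamma$.
\end{enumerate}
\end{theorem}

Equation \eqref{eq:same} says that the output does no better than a random guess among the blocks of $S$. In $\mathcal N_\gamma$ only $r$ blocks lie outside $S$, so the number $r+1$ in claim 1 is optimal. For $d\ll n^{1/(k-1)}$ the error in that model is asymptotically at least $1-2/k$, while a random partition has error $1-1/k$.

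One might expect the problem to become easier when the block sizes are fixed in advance. For this algorithm it becomes harder, because only the edges are left to split the eigenvalue.

\begin{theorem}[Prescribed block sizes]\label{th:fixed}
Consider an admissible model with deterministic labels such that $n_s=\rho_sn+O(1)$. If $d/(nd)^\kappa\to0$, then there is a constant $\beta>0$ such that $\err\ge\beta$ whp. For $k\ge4$, this applies to $\mathcal A_\gamma$ and $\mathcal N_\gamma$ at all densities up to and including $d=n$. If $d=o(n)$, these two models have $\err\ge\frac12-\frac2k-o_P(1)$.
\end{theorem}

\section{Spectral clustering with Schur vectors}\label{sec:schur}

In all these examples the leading invariant subspace of $P$ is well conditioned. The failure comes from the choice of basis.

\begin{theorem}[Orthonormal basis]\label{th:schur}
In step 2 of algorithm \ref{alg}, let the columns of $\Gamma$ be any orthonormal basis of the invariant subspace of $P$ associated with its $k$ eigenvalues of largest modulus. Then $\err=O(1/d)$ whp in every admissible model, with independent labels or with the prescribed sizes of theorem \ref{th:fixed}.
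\end{theorem}

A partial Schur decomposition provides such a basis. When the $k$ eigenvalues are distinct, one can also orthonormalize the eigenvectors, at a cost of $O(nk^2)$ arithmetic operations.

\section{Conclusion}

On acyclic and nested blockmodels with a fixed number of blocks, connected consecutive blocks and $d\gg\log n$, the transition matrix has $k$ outlying eigenvalues, as observed in \cite{VCD}. The clustering property of its eigenvectors is more delicate. With independent labels and an asymptotically optimal k-means step, it holds exactly above the degree $n^\kappa$, and $\kappa$ can be as large as $1-1/(k-1)$. A guarantee at lower degrees must therefore restrict the model or change the algorithm, and an orthonormal basis is a sufficient change.

Two questions remain open. For prescribed block sizes we have only proved a lower bound, and we do not know whether $d\gg(nd)^\kappa$ is always sufficient. We also do not know the threshold when $k$ grows with $n$.

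\appendix
\section*{Appendix}

Unless stated otherwise, the model is admissible and the labels are either independent or prescribed. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

\section{Fluctuations of the transition matrix}

In this section we condition on labels with $\|\hat\rho-\rho\|\le n^{-1/3}$, which holds whp. All estimates are uniform over such labels. Let $Z\in\{0,1\}^{n\times k}$ be the indicator matrix of the blocks, $L=(Z^TZ)^{-1}Z^T$ and $\Pi=ZL$. Then $LZ=I$, $\|Z\|\le\sqrt n$, $\|L\|=O(n^{-1/2})$, and $\Pi$ is the orthogonal projection on vectors that are constant on blocks. By symmetry $\E P=Z\bar ML$ for a stochastic $k\times k$ matrix $\bar M$. The matrix $X=P-\E P$ has independent centred rows. Put $b_s=\sum_t\rho_tB_{st}$.

\begin{lemma}\label{lem:noise}
\leavevmode
\begin{enumerate}
\item $\bar M=M(\hat\rho)+O(1/n)$.
\item For $v\in V_s$, the row vector $\zeta_v=\sqrt d\,(XZ)_v$ has a bounded fourth moment and converges in law to a real centred Gaussian row vector $g_s$. If $b_s=0$ then $g_s=0$. Otherwise, for $x\in\mathbb C^k$,
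\begin{equation}\label{eq:var}
\E|g_sx|^2=b_s^{-2}\sum_t\rho_tB_{st}(1-\alpha B_{st})\,|x_t-(Mx)_s|^2 .
\end{equation}
\item Whp $\sum_v\|\zeta_v\|^2=O(n)$ and $\|X\|=O(d^{-1/2})$.
\item For each fixed $j\ge1$, $\|LX^jZ\|=O_P((nd)^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $b_s=0$, the rows of $P$ in $V_s$ are deterministic and claims 1 and 2 are immediate for them. Let $v\in V_s$ with $b_s>0$. The numbers $D_t$ of out-neighbours of $v$ in $V_t$ are independent binomials with means $\bar D_t=d\hat\rho_tB_{st}$. Put $D=\sum_tD_t$ and $\bar D=\sum_t\bar D_t$. If $D^-$ is $D$ with a bounded number of potential edges left out, the Chernoff bound gives
\begin{equation}\label{eq:inv}
\E(1+D^-)^{-a}=O(d^{-a})\quad\text{for each fixed }a\ge0 .
\end{equation}
Also $\Pr[D=0]\le e^{-\bar D}=O(1/n)$.

\emph{Claim 1.} Leaving out one potential edge to $V_t$, we have $\bar M_{st}=\bar D_t\,\E(1+D^-)^{-1}+O(1/n)$. By \eqref{eq:inv},
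\[
0\le\E(1+D^-)^{-1}-\E(1+D)^{-1}\le\frac dn\,\E(1+D^-)^{-2}=O\Big(\frac1{nd}\Big).
\]
Hence $\bar M_{st}=\bar D_t\,\E(1+D)^{-1}+O(1/n)$. The row sums to one, so $\bar M_{st}=\bar D_t/\bar D+O(1/n)$.

\emph{Claim 2.} The inequality
\[
\big|(PZ)_{vt}-\bar D_t/\bar D\big|\le\big(|D_t-\bar D_t|+|D-\bar D|\big)/\bar D
\]
holds whether or not $D=0$. The fourth central moments of $D_t$ and $D$ are $O(d^2)$, which together with claim 1 gives the moment bound. When $D>0$,
\[
(PZx)_v-(M(\hat\rho)x)_s=\frac1D\sum_t(D_t-\bar D_t)\big(x_t-(M(\hat\rho)x)_s\big).
\]
Since $D/d\to b_s$ in probability, the central limit theorem gives the limit and \eqref{eq:var}.

\emph{Claim 3.} The first bound follows from claim 2 and Chebyshev's inequality. It gives $\|X\Pi\|\le\|XZ\|_F\|L\|=O(d^{-1/2})$.

We next use \cite[Theorem 5.2]{LR}: if an undirected graph on $N$ nodes has independent edges of probability at most $\Delta/N$, with $\Delta\ge\log N$, then its adjacency matrix is whp within $O(\sqrt\Delta)$ of its mean in operator norm. Applied to the bipartite graph with biadjacency matrix $W$, this gives $\|W-\E W\|=O(\sqrt d)$.

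The rows of $X(I-\Pi)=P(I-\Pi)$ vanish in a block with $b_s=0$. Whp all other nodes have out-degree of order $d$, and their rows are those of $(W-\E W)(I-\Pi)$ divided by the out-degree. Hence $\|X(I-\Pi)\|=O(d^{-1/2})$.

\emph{Claim 4.} For $j=1$, each entry of $LXZ$ is an average of order $n$ independent centred variables of variance $O(1/d)$. Let $j\ge2$. We first show that, for distinct nodes $w_1,\dots,w_q$ and fixed integers $a_i\ge1$,
\begin{equation}\label{eq:row}
\E\prod_{i=1}^q|X_{vw_i}|^{a_i}=O\Big(\prod_{i=1}^q n^{-1}d^{1-a_i}\Big).
\end{equation}
We have $|X_{vw}|^a=O(W_{vw}D^{-a}+n^{-a})$, with the first term read as zero if $W_{vw}=0$. Expand the product. For a set $H$ of indices, condition on the presence of the edges to $w_i$, $i\in H$. Then \eqref{eq:inv} gives
\[
\E\prod_{i\in H}W_{vw_i}D^{-a_i}=O\Big(\prod_{i\in H}\frac dn\,d^{-a_i}\Big).
\]
Since $n^{-a}\le n^{-1}d^{1-a}$, we obtain \eqref{eq:row}.

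Now $\E(LX^jZ)_{st}^2$ is $n_s^{-2}$ times a sum, over pairs of walks $v_0,\dots,v_j$ and $v'_0,\dots,v'_j$, of the expected product of the $2j$ entries of $X$ along them. A term vanishes unless every node that is the tail of a step is the tail of at least two steps.

Group the remaining terms by their pattern of coincidences between nodes. There are boundedly many patterns. By \eqref{eq:row} and independence of the rows, a pattern with $p$ distinct nodes and $q$ distinct directed edges contributes
\[
O\big(n^{p-q-2}\,d^{\,q-2j}\big).
\]
If $p\le q$, this is $O(n^{-2})$, which is $O(1/(nd))$.

If $p>q$, regard the $q$ edges as an undirected multigraph. One of its components is a tree. A walk that repeats a node contains a directed cycle, so a walk in this component repeats no node. Its tails must therefore also be tails of the other walk. Thus both walks are paths in the same tree, and $p=q+1$. Both contain $v_0$ and $v_1$, so both use the edge joining them, and $q\le2j-1$. The contribution is again $O(1/(nd))$.
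\end{proof}

\section{Eigenvalues and eigenvectors}

Let $r_0$ be half the smallest modulus of an eigenvalue of $M$. For $|\lambda|>\|X\|$ define
\[
M_n(\lambda)=\bar ML(I-X/\lambda)^{-1}Z,\qquad\chi_n(\lambda)=\det(\lambda I-M_n(\lambda)),
\]
and let $\chi(\lambda)=\det(\lambda I-M)$. Since $P=X+Z\bar ML$, Sylvester's identity gives
\[
\det(\lambda I-P)=\lambda^{-k}\det(\lambda I-X)\,\chi_n(\lambda).
\]
The eigenvalues of $P$ in this region are therefore the zeros of $\chi_n$, with multiplicity. If $Px=\lambda x$ for such an eigenvalue, then $w=\bar MLx/\lambda$ satisfies
\begin{equation}\label{eq:vec}
x=(I-X/\lambda)^{-1}Zw,\qquad M_n(\lambda)w=\lambda w .
\end{equation}
Expand $(I-X/\lambda)^{-1}$ in powers of $X$. We apply claim 4 of lemma \ref{lem:noise} to the powers $1,\dots,k-1$ and claim 3 to the higher ones. Uniformly in $|\lambda|\ge r_0$, this gives
\begin{equation}\label{eq:Mn}
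M_n(\lambda)=M(\hat\rho)+O_P\big((nd)^{-1/2}+d^{-k/2}\big).
\end{equation}
In particular
\begin{equation}\label{eq:eps}
\varepsilon:=\sup_{|\lambda|\ge r_0}\|M_n(\lambda)-M\|\le O(\|\hat\rho-\rho\|)+O_P\big((nd)^{-1/2}+d^{-k/2}\big).
\end{equation}

\begin{proof}[Proof of theorem \ref{th:out}]
Fix small disjoint discs centred at the eigenvalues of $M$. Since $\varepsilon=o_P(1)$, Rouch\'e's theorem shows that whp the disc at $\lambda$ contains exactly $m_\lambda$ zeros of $\chi_n$. Outside the discs, the smallest singular value of $\lambda I-M$ is bounded below by a positive constant. For $|\lambda|\ge2\|X\|$ we have $\|M_n(\lambda)-M\|=O(\|X\|/|\lambda|)+o(1)$. Hence, for a large constant $C$, whp $\chi_n$ has no other zero with $|\lambda|\ge Cd^{-1/2}$.
\end{proof}

For $\lambda\notin\spec(M_0)$, let $u(\lambda)$ be the unique vector with $u_k(\lambda)=1$ that satisfies the first $k-1$ equations of $Mu=\lambda u$. By admissibility, $u$ is holomorphic near $\spec(M)$. The Schur complement formula gives
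\[
(\lambda I-M)u(\lambda)=\frac{\chi(\lambda)}{\det(\lambda I-M_0)}\,e_k .
\]
Let $u^0,u^1,\dots$ be the Taylor coefficients of $u$ at an eigenvalue $\lambda$. Comparing coefficients yields $(M-\lambda I)u^0=0$ and $(M-\lambda I)u^j=u^{j-1}$ for $1\le j<m_\lambda$. This is a Jordan chain of full length, so $u^0,\dots,u^j$ span $\ker(M-\lambda I)^{j+1}$ for $j<m_\lambda$. Writing $\mathrm{ord}_\lambda$ for the order of vanishing at $\lambda$, we obtain
\begin{equation}\label{eq:ord}
\kappa(s,t)=\min_{\lambda\in\spec(M)}\frac{\mathrm{ord}_\lambda(u_s-u_t)}{m_\lambda}.
\end{equation}

The next lemma shows that random block sizes split every multiple eigenvalue at first order.

\begin{lemma}\label{lem:split}
Let the labels be independent, let $m_\lambda\ge2$ and put $F(\pi)=\det(\lambda I-M(\pi))$. Then $\sqrt n\,F(\hat\rho)$ converges in law to a variable that is almost surely nonzero.
\end{lemma}

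\begin{proof}
The adjugate of $\lambda I-M$ has the form $uf^T$, where $u=u(\lambda)$ and $f^TM=\lambda f^T$. Its diagonal entries $\phi_s=u_sf_s$ satisfy
\[
\phi_k=\det(\lambda I-M_0)\ne0,\qquad\sum_s\phi_s=\chi'(\lambda)=0 .
\]
At $\pi=\rho$ we have $\rho_t\,\partial_tM_{sa}=M_{sa}(1_{a=t}-M_{st})$. Jacobi's formula gives
\[
-\rho_t\,\partial_tF=\sum_sf_sM_{st}(u_t-\lambda u_s)=\lambda\Big(\phi_t-\sum_s\phi_sM_{st}\Big).
\]
Suppose the gradient vanishes. As $\lambda\ne0$, we get $\phi^TM=\phi^T$, so $\phi$ is a multiple of the stationary distribution of $M$. Its entries sum to zero, so $\phi=0$, which contradicts $\phi_k\ne0$.

Thus the gradient is nonzero. Also $F(\rho)=0$, and $\sum_t\rho_t\partial_tF=0$ by homogeneity. By the multinomial central limit theorem, $\sqrt nF(\hat\rho)$ tends to a centred Gaussian vector of $\mathbb C=\mathbb R^2$ with second moment $\sum_t\rho_t|\partial_tF|^2>0$. Such a vector has no atom.
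\end{proof}

Neither the scale of $\Gamma$ nor the phases of its columns affect k-means. We work with the points $y_v=\sqrt{nd}\,\Gamma_v\in\mathbb C^k=\mathbb R^{2k}$, where $\Gamma_v$ is row $v$ of $\Gamma$.

\begin{lemma}\label{lem:emb}
For a suitable order and choice of phases of the columns of $\Gamma$, there are random centres $c_1,\dots,c_k$ with the following properties.
\begin{enumerate}
\item Whp $\sum_v\|y_v-c_{\tau(v)}\|^2=O(n)$.
\item The empirical law of $y_v-c_s$ over $v\in V_s$ converges weakly in probability to a centred Gaussian law $\mu_s$. It is the law of $(\sigma_l\,g_su(\lambda_l))_{l\le k}$, where $\lambda_1,\dots,\lambda_k$ are the eigenvalues of $M$ and the constants $\sigma_l\ne0$ do not depend on $s$. If $\kappa>0$, some $\mu_s$ is not a point mass.
\item Whp $\|c_s-c_t\|=O(\sqrt d\,\varepsilon^{\kappa(s,t)})$.
\item If the labels are independent and $d/n^{\kappa(s,t)}\to\infty$, then $\|c_s-c_t\|^{-2}=O_P(n^{\kappa(s,t)}/d)$.
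\end{enumerate}
\end{lemma}

\begin{proof}
Number the leading eigenvalues $\hat\lambda_l$ of $P$ so that $\hat\lambda_l\to\lambda_l$. Let $x^l,w^l$ be as in \eqref{eq:vec}. Since $\lambda_l\notin\spec(M_0)$, whp the first $k-1$ equations of $M_n(\hat\lambda_l)w^l=\hat\lambda_lw^l$ determine $w^l$ from its last entry. The eigenspace is thus one-dimensional. Normalizing $w^l_k=1$, we get
\begin{equation}\label{eq:w}
w^l=u(\hat\lambda_l)+O(\varepsilon).
\end{equation}
Take $x^l/\|x^l\|$ as column $l$ of $\Gamma$. The number $a_l=\sqrt n/\|x^l\|$ converges in probability to $(\sum_s\rho_s|u_s(\lambda_l)|^2)^{-1/2}$. Set $c_s=\sqrt d\,(a_lw^l_s)_{l\le k}$.

\emph{Claims 1 and 2.} By \eqref{eq:vec}, whp
\[
y_v-c_{\tau(v)}=\big(a_l\hat\lambda_l^{-1}\zeta_vw^l\big)_{l\le k}+\eta_v,\qquad\sum_v\|\eta_v\|^2=O(nd\|X\|^4)=O(n/d).
\]
Given the labels, the $\zeta_v$ are independent and identically distributed within each block. Lemma \ref{lem:noise} and the law of large numbers give claim 1 and the convergence in claim 2.

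Suppose that all $\mu_s$ are point masses. Since $B_{s,s+1}>0$, equation \eqref{eq:var} gives $u_{s+1}(\lambda)=\lambda u_s(\lambda)$ for $s<k$. Hence $u_s(\lambda)=\lambda^{s-k}$ for every eigenvalue $\lambda$. If $\kappa(s,t)>0$ for some pair, then $u_s(\lambda)=u_t(\lambda)$ for every eigenvalue, so all eigenvalues have modulus one. By the Perron--Frobenius theorem they are all simple. This forces $\kappa=0$, a contradiction.

\emph{Claim 3.} Write $\lambda=\lambda_l$ and $m=m_\lambda$. The function $\psi=\chi_n-\chi$ is holomorphic and $O(\varepsilon)$ on a fixed disc around $\lambda$. As $\chi_n(\hat\lambda_l)=0$,
\begin{equation}\label{eq:root}
|\hat\lambda_l-\lambda|^m\asymp|\chi(\hat\lambda_l)|=|\psi(\hat\lambda_l)| .
\end{equation}
Hence $|\hat\lambda_l-\lambda|=O(\varepsilon^{1/m})$. By \eqref{eq:ord} and \eqref{eq:w}, $|w^l_s-w^l_t|=O(\varepsilon^{\kappa(s,t)})$ for every $l$.

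\emph{Claim 4.} Choose $\lambda=\lambda_l$ attaining the minimum in \eqref{eq:ord}, and let $j=\mathrm{ord}_\lambda(u_s-u_t)<m$. If $j=0$, then $w^l_s-w^l_t$ has a nonzero limit and we are done.

Otherwise $m\ge2$, and $d\ge n^{1/(k-1)}$ for large $n$. The remainder in \eqref{eq:Mn} is then $o_P(n^{-1/2})$, and $\varepsilon=O_P(n^{-1/2})$. By Cauchy's estimate,
\[
\psi(\hat\lambda_l)=\psi(\lambda)+O(\varepsilon|\hat\lambda_l-\lambda|)=F(\hat\rho)+o_P(n^{-1/2}).
\]
Lemma \ref{lem:split} and \eqref{eq:root} give $|\hat\lambda_l-\lambda|^{-1}=O_P(n^{1/(2m)})$. We have $|u_s(\hat\lambda_l)-u_t(\hat\lambda_l)|\asymp|\hat\lambda_l-\lambda|^j$, which dominates the error in \eqref{eq:w} because $j<m$. Hence $|w^l_s-w^l_t|^{-2}=O_P(n^{j/m})$.
\end{proof}

\section{The k-means step}

The following lemma is deterministic and also applies along subsequences. Its first claim is a standard argument, as in \cite{LR}. For the others we move a whole set of points between clusters, in the way that Hartigan's method \cite{TV} moves a single point.

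\begin{lemma}\label{lem:km}
For each $n$, consider points $y_v\in\mathbb R^{2k}$, blocks with $n_s/n\to\rho_s$, and centres with $\sum_v\|y_v-c_{\tau(v)}\|^2=O(n)$. Let $\Omega_1,\dots,\Omega_k$ be a partition whose cost is within a constant factor of the minimum.
\begin{enumerate}
\item For all $i$ and $s\ne t$, $\min(|\Omega_i\cap V_s|,|\Omega_i\cap V_t|)=O(n\|c_s-c_t\|^{-2})$. Moreover $\err=O(\max_{s\ne t}\|c_s-c_t\|^{-2})$.
\end{enumerate}
Suppose further that the factor is $1+o(1)$, and that for each $a$ the empirical law of $y_v-c_a$ on $V_a$ converges weakly to a centred Gaussian law $\mu_a$, not all of these being point masses. Let $s\ne t$ satisfy $\|c_s-c_t\|\to0$.
\begin{enumerate}
\setcounter{enumi}{1}
\item The error does not tend to zero.
\item If $\mu_s=\mu_t$ and $\rho_s=\rho_t$, then $|\Omega_i\cap V_s|-|\Omega_i\cap V_t|=o(n)$ for all $i$.
\end{enumerate}
\end{lemma}

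\begin{proof}
Let $\omega_i$ be the mean of $\Omega_i$. The cost of the partition is $O(n)$. For $v\in\Omega_i\cap V_s$ and $w\in\Omega_i\cap V_t$,
\[
\|c_s-c_t\|^2\le4\big(\|c_s-y_v\|^2+\|y_v-\omega_i\|^2+\|\omega_i-y_w\|^2+\|y_w-c_t\|^2\big).
\]
Summing over disjoint such pairs gives the first bound. The bound on the error is trivial unless all distances between centres exceed a large constant. In that case, assign to each block a cluster containing at least a fraction $1/k$ of it. By the first bound these clusters are distinct, and each contains $O(n\max_{s\ne t}\|c_s-c_t\|^{-2})$ nodes of other blocks. This proves claim 1.

Under the further assumptions, the cost exceeds the minimum by $o(n)$. We prove the following statement.
\begin{quote}
$(*)$ Let $\beta>0$ and $i\ne j$. Along no subsequence are there sets $A\subseteq\Omega_i$ and $A'\subseteq\Omega_j$, each of size at least $\beta n$, whose means $p,p'$ satisfy $\|p-p'\|\to0$.
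\end{quote}
Suppose there are. Moving $A$ to $\Omega_j$ changes the cost by at most
\[
|A|\Big(\frac{|\Omega_j|}{|\Omega_j|+|A|}\|p-\omega_j\|^2-\|p-\omega_i\|^2\Big),
\]
and the change is at least $-o(n)$. Hence $\|p-\omega_i\|\le\sqrt{1-\beta}\,\|p-\omega_j\|+o(1)$. Moving $A'$ instead, and using $\|p-p'\|\to0$, gives the same inequality with $i$ and $j$ exchanged. Both distances therefore tend to zero. So $\|\omega_i-\omega_j\|\to0$, and merging $\Omega_i$ with $\Omega_j$ increases the cost by $o(n)$.

We now split a cluster of the merged partition. Choose a block $a$ and a linear form $\ell$ of norm one under which $\mu_a$ has positive variance. There is $\delta>0$ such that, for large $n$, every interval of length $2\delta$ contains $\ell(y_v)$ for at most $n_a/(2k)$ nodes of $V_a$. Some cluster $\Omega$, with mean $\omega$, contains at least $n_a/k$ nodes of $V_a$. Thus
\[
\sum_{v\in\Omega}|\ell(y_v-\omega)|\ge\frac{\delta n_a}{2k}.
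\]
Half of this sum comes from the set $\Omega^+$ on which $\ell(y_v-\omega)>0$. Let $\omega^+$ be its mean. Making $\Omega^+$ a new cluster lowers the cost by at least
\[
|\Omega^+|\,\|\omega^+-\omega\|^2\ge\frac1n\Big(\frac{\delta n_a}{4k}\Big)^2,
\]
which is of order $n$. This contradicts near-optimality and proves $(*)$.

If the error tends to zero, two different clusters contain all but $o(n)$ nodes of $V_s$ and of $V_t$ respectively. By weak convergence and the bound on second moments, the means of these two sets of nodes are $c_s+o(1)$ and $c_t+o(1)$. This contradicts $(*)$ and proves claim 2.

For claim 3, match all but $o(n)$ nodes of $V_s$ and $V_t$ in pairs whose points are at distance $o(1)$. To do so, cover all but $\delta$ of the mass of $\mu_s$ by finitely many disjoint cubes of diameter at most $\delta$ with $\mu_s$-null boundaries. Match the recentred points within each cube, and let $\delta\to0$ slowly. By $(*)$, only $o(n)$ pairs have their two nodes in different clusters. The claim follows.
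\end{proof}

Suppose that $\kappa>0$. By claims 1 and 2 of lemma \ref{lem:emb}, there are events $\mathcal E_n$ of probability tending to one such that every sequence of outcomes in $\mathcal E_n$ satisfies the hypotheses of claim 2 of lemma \ref{lem:km}, except possibly $\|c_s-c_t\|\to0$. Hence there is $\beta>0$ such that, for large $n$ and on $\mathcal E_n$,
\begin{equation}\label{eq:fail}
\min_{s\ne t}\|c_s-c_t\|\le\beta\quad\Longrightarrow\quad\err\ge\beta .
\end{equation}
Otherwise both quantities would tend to zero along some subsequence of outcomes, contrary to that claim.

\section{Proofs of theorems \ref{th:main} to \ref{th:schur}}

\begin{proof}[Proof of theorem \ref{th:main}]
Claim 1 follows from claim 4 of lemma \ref{lem:emb} and claim 1 of lemma \ref{lem:km}.

Suppose that $d=O(n^\kappa)$ along a subsequence. Then $\kappa>0$, so $k\kappa>1$. Choose $s,t$ with $\kappa(s,t)=\kappa$. By claim 3 of lemma \ref{lem:emb} and \eqref{eq:eps}, for a constant $C$,
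\[
\|c_s-c_t\|\le C\sqrt{d/n^\kappa}\,\big(\sqrt n\,\|\hat\rho-\rho\|\big)^\kappa+o_P(1).
\]
By the multinomial central limit theorem, the probability that the right side is at most $\beta$ stays bounded away from zero. So by \eqref{eq:fail} the error does not tend to zero in probability. If $d/n^\kappa\to0$, the right side is $o_P(1)$, which proves claim 2.

Finally, let the edges be drawn using $B_n\to B$ with the zero pattern of $B$. The proofs of lemma \ref{lem:noise} and of claims 1--3 of lemma \ref{lem:emb} are unchanged, except that the estimate for $\bar M$, and hence \eqref{eq:Mn} and \eqref{eq:eps}, gain a term $O(\|B_n-B\|)$. This adds $O(\sqrt d\,\|B_n-B\|^\kappa)$ to the last display, which justifies the comment at the end of section \ref{sec:threshold}.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:exp}]
We first parametrize acyclic models by polynomials in $z=1/\lambda$. Put $h_k=0$ and
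\begin{equation}\label{eq:h}
h_s=1+z\sum_{s<t<k}M_{st}h_t\quad(1\le s<k),\qquad h_0=1+z\sum_{1\le t<k}\rho_th_t .
\end{equation}
The recursion $u_s=z\sum_{t>s}M_{st}u_t$ and the Schur complement formula give
\begin{equation}\label{eq:uh}
u_s=1+(z-1)h_s(z),\qquad\det(I-zM)=1-z\sum_t\rho_tu_t=(1-z)h_0(z).
\end{equation}

Conversely, take real polynomials $h_0,\dots,h_{k-1}$ with $h_s(0)=1$ and $\deg h_s=k-1-s$. Expanding $(h_s-1)/z$ in the basis $h_{s+1},\dots,h_{k-1}$ determines the coefficients in \eqref{eq:h}, continuously in the polynomials. The numbers $M_{sk}$ and $\rho_k$ are then fixed by the row sums. If all these numbers are positive, they come from an acyclic model, with $B_{st}$ proportional to $M_{st}/\rho_t$ for $s<t$.

\emph{Claim 1.} Take $h_s=(1+z/k)^{k-1-s}$ for $0\le s<k$. Summing a geometric series shows that \eqref{eq:h} holds with all coefficients equal to $1/k$. This gives uniform $\rho$ and $M=M^\star$. By \eqref{eq:uh}, $-1/k$ is an eigenvalue of multiplicity $k-1$. At $z=-k$, the difference $h_s-h_t$ vanishes to order $k-1-t$ if $s<t<k$, and to order $k-1-s$ if $t=k$. Now \eqref{eq:ord} proves the claim for $\gamma=0$, since $\mathcal A_0$ and $\mathcal N_0$ both have the matrix $M^\star$.

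For general $\gamma$, both models have $M=(1-\gamma)M^\star+\gamma J/k$. Modulo constant vectors this matrix acts as $(1-\gamma)M^\star$. Its eigenvalues are thus $1$ and $\lambda_\gamma=-(1-\gamma)/k$. Since $\lambda_\gamma\ne1$, the kernel of $(M-\lambda_\gamma I)^j$, taken modulo constant vectors, does not depend on $\gamma$. Neither does $\kappa(s,t)$.

It remains to check admissibility. The eigenvalue $\lambda_\gamma$ is nonzero, and its eigenspace is spanned by
\begin{equation}\label{eq:ustar}
u=\one-(k+1-\gamma)e_{k-1}.
\end{equation}
Let $f$ be a left eigenvector of $M^\star$ for $-1/k$. It has $f_k\ne0$, because $\mathcal A_0$ is admissible. It also satisfies $f^T\one=0$, so it is a left eigenvector of $M$ for $\lambda_\gamma$. The adjugate of $\lambda_\gamma I-M$ is a nonzero multiple of $uf^T$. Its last diagonal entry, $\det(\lambda_\gamma I-M_0)$, is therefore nonzero. Finally $1\notin\spec(M_0)$ because $M$ is irreducible.

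\emph{Claim 2.} Only the stated fractions can occur, since $m_\lambda\le k-1$. All polynomials sufficiently close to those of claim 1, with the same degrees and constant terms, define an acyclic model. Choosing $h_0$ with simple roots gives $\kappa=0$.

Let $1\le j<m\le k-1$. Take distinct real numbers $\xi_0,\dots,\xi_{k-1-m}$, close to $k$ but different from it. Put $R=\prod_{i=1}^{k-1-m}(1+z/\xi_i)$ and
\[
h_0=(1+z/k)^mR,\qquad h_1=(1+z/k)^j(1+z/\xi_0)^{m-1-j}R .
\]
Put $h_{k-1}=1$, and $h_s=(1+z/k)^{k-1-s}+\delta_sz$ for $2\le s\le k-2$, with small distinct nonzero real $\delta_s$. At $z=-k$ the values of $h_1,\dots,h_k$ are distinct, except that $h_1=h_k=0$. So $\kappa(s,t)=0$ for every pair other than $\{1,k\}$. The function $u_1-u_k=(z-1)h_1$ vanishes to order $j$ at the eigenvalue $-1/k$, which has multiplicity $m$. It also vanishes at all other eigenvalues, which are simple. Hence $\kappa=j/m$.

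The last assertion follows from theorem \ref{th:main}.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:stairs}]
\emph{Claim 1.} Let $\theta=(r-1)/(k-1)$, and let $\mathcal U$ be the direct sum of the spaces $\ker(M-\lambda I)^{\lfloor\theta m_\lambda\rfloor+1}$ over $\lambda\in\spec(M)$. Then
\[
\dim\mathcal U=1+\sum_{\lambda\ne1}\big(\lfloor\theta m_\lambda\rfloor+1\big)>1+\theta(k-1)=r .
\]
So at least $r+1$ of the coordinate functions are pairwise distinct on $\mathcal U$. Any two of the corresponding blocks have $\kappa(s,t)\le\theta$. They are separated by claim 4 of lemma \ref{lem:emb} and claim 1 of lemma \ref{lem:km}.

\emph{Claim 2.} By theorem \ref{th:exp}, $\kappa(s,t)\ge r/(k-1)$ for distinct $s,t\in S$. By \eqref{eq:eps},
\begin{equation}\label{eq:merge}
\sqrt d\,\varepsilon^{r/(k-1)}=o_P(1),
\end{equation}
so $\|c_s-c_t\|=o_P(1)$.

We check that $\mu_s$ is the same for all $s\in S$. We have $g_s\one=0$, so by \eqref{eq:ustar} the law $\mu_s$ is determined by the variance of the real Gaussian variable $g_se_{k-1}$. Here $\alpha=0$, and every $s\in S$ has $b_s=1/(2k)$ and $M_{s,k-1}=1/k$. By \eqref{eq:var} the variance is
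\[
b_s^{-1}M_{s,k-1}(1-M_{s,k-1})=2(1-1/k),
\]
which does not depend on $s$. Claim 3 of lemma \ref{lem:km} now gives \eqref{eq:same}.

Fix $t\in S$. For any matching $s\mapsto i(s)$ of blocks with clusters,
\[
\sum_{s\in S}|\Omega_{i(s)}\cap V_s|=\sum_{s\in S}|\Omega_{i(s)}\cap V_t|+o_P(n)\le n/k+o_P(n).
\]
Hence $\err\ge(|S|-1)/k-o_P(1)$, which gives both bounds.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:fixed}]
Now $\|\hat\rho-\rho\|=O(1/n)$, so \eqref{eq:eps} gives $\varepsilon=O_P((nd)^{-1/2}+d^{-k/2})$. If $d/(nd)^\kappa\to0$, then $\kappa>0$ and $\sqrt d\,\varepsilon^\kappa=o_P(1)$. Claim 3 of lemma \ref{lem:emb} and \eqref{eq:fail} give $\err\ge\beta$ whp. Since $d\le(nd)^{1/2}$, the hypothesis always holds when $\kappa>1/2$. This is the case in the extremal models with $k\ge4$.

If $d=o(n)$, then $\alpha=0$ and \eqref{eq:merge} holds with $r=\lfloor k/2\rfloor$, because $r/(k-1)\ge1/2$. The rest of the previous proof applies and gives $\err\ge1-(r+2)/k-o_P(1)\ge\frac12-\frac2k-o_P(1)$.
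\end{proof}

\begin{proof}[Proof of theorem \ref{th:schur}]
On the circle $|\lambda|=r_0$, the resolvent
\[
(\lambda I-Z\bar ML)^{-1}=Z(\lambda I-\bar M)^{-1}L+\lambda^{-1}(I-\Pi)
\]
is bounded whp. The spectral projection of $Z\bar ML$ for the exterior of this circle is $\Pi$. Let $\Pi_P$ be that of $P$. By theorem \ref{th:out}, whose proof covers both kinds of labels, its range is the column space of $\Gamma$. Integrating the resolvent identity over the circle gives $\|\Pi_P-\Pi\|=O(\|X\|)$. Hence, whp,
\[
\|\Gamma-\Pi\Gamma\|_F=\|(\Pi_P-\Pi)\Gamma\|_F=O(d^{-1/2}).
\]
Let $c_s$ be row $s$ of $\sqrt{nd}\,L\Gamma$. The points $y_v=\sqrt{nd}\,\Gamma_v$ then satisfy $\sum_v\|y_v-c_{\tau(v)}\|^2=O(n)$.

The square matrix $(Z^TZ)^{1/2}L\Gamma$ has Gram matrix $\Gamma^*\Pi\Gamma=I+O(1/d)$, so it is within $o(1)$ of a unitary matrix. Therefore
\[
\|c_s-c_t\|^2=(1+o(1))\,d\,(1/\rho_s+1/\rho_t)\qquad(s\ne t).
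\]
Claim 1 of lemma \ref{lem:km} gives $\err=O(1/d)$.
\end{proof}

\end{document}
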